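# How invalid can instruments be and still improve estimation? A sharp bound for Mendelian randomization with normal-tailed weak instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization studies often have a few trusted instruments and many weak ones that may be pleiotropic. Patel, DiTraglia, Zuber and Burgess proposed tightening inference by bounding each pleiotropic effect at a local rate. We find the exact first-order value of larger bounds.

Consider $p$ independent variants with common standard errors and a bounded causal effect. Suppose that the standardised exposure effects are drawn from $N(0,\lambda)$, or from a law with comparable density and tails. Suppose that each pleiotropic effect is at most $\bar t$ standard errors, where $p^{-1/2}\ll\bar t=O(1)$. The minimax half-length of an honest confidence interval is then asymptotically

$$
\Delta=\frac{\bar t}{\sqrt{2\lambda\kappa\log(p\bar t^{\,2})}},\qquad \kappa=\frac{\sqrt{1-r^2}}{\operatorname{arcsech}r},\qquad r=\frac{\lambda}{1+\lambda}.
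$$

The lower bound applies to every procedure. It is attained, without knowledge of $\lambda$, by an interval that has finite-sample coverage for all instrument strengths. For symmetric effect distributions, selecting instruments or weighting them non-negatively on their exposure associations can at best replace $\kappa$ by the smaller constant $r$. The resulting loss is unbounded as $\lambda\to0$. We also obtain the exact local asymptotic minimax mean square error when a fixed number of strong valid instruments is available.

## 1 Introduction

### 1.1 Background

Mendelian randomization (MR) learns about the effect of an exposure on an outcome by comparing how genetic variants are associated with the two. The comparison is distorted by pleiotropy, meaning effects of a variant on the outcome that bypass the exposure. Pleiotropy can seldom be excluded for more than a handful of variants, but an investigator may be prepared to bound its size.

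The value of such a bound depends on instrument strength. A variant with exposure effect $\beta_{X_j}$ and a direct effect of at most $\bar\tau$ locates the causal effect to within $\bar\tau/|\beta_{X_j}|$, so the strongest variants matter most. With many weak instruments we do not know which these are, since the largest measured associations are partly due to noise. This paper determines how much that uncertainty costs.

### 1.2 Recent developments

Patel, DiTraglia, Zuber and Burgess (2021; henceforth PDZB) extend the focused moment selection of DiTraglia (2016) to the summary-data model of Zhao et al. (2020). Their Theorem 5 uses a support restriction $|\tau_j|\le\bar\tau$, of the kind studied by Conley et al. (2012), to bound the bias of limited information maximum likelihood (LIML) on a set of instruments. It requires $\bar\tau=O(1/\sqrt{np})$, where $n$ is the sample size. PDZB give no lower bound.

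The closest optimality theory is that of Armstrong and Kolesár (2021), who build on Donoho (1994). They treat a fixed number of locally misspecified moments whose strength can be estimated consistently. Under coordinatewise bounds, their optimal estimator discards the least informative moments one by one as the bound grows. Freeman (2026) shows that honest intervals lose all local power when an undetectable bias dominates sampling error. Neither work finds the size of the undetectable bias when individual strengths cannot be learned.

A separate literature improves efficiency with many weak instruments under balanced pleiotropy, through empirical Bayes weights (Zhao et al., 2019) or debiasing and screening (Ye et al., 2021). Here pleiotropy may depend on instrument strength in any way.

Our proofs borrow three ideas. Polyanskiy and Wu (2021) diagonalised the posterior mean operator of a normal prior with Mehler's formula, to obtain rates for empirical Bayes regret. Lower bounds by moment matching are developed in Lepski et al. (1999) and Cai and Low (2011). Unbiased estimation of functions of a normal mean is used in measurement error models by Stefanski (1989). Our contribution is to use the point where the Hermite functions stop oscillating to make the upper and lower bounds agree in their leading constant.

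### 1.3 Scope of this paper

We study the range $1/\sqrt{np}\ll\bar\tau=O(1/\sqrt n)$. It begins where PDZB's support restriction ends, and it extends to the size of pleiotropy in their systematic model. We assume common standard errors, and our optimality statements assume exposure effects with normal tails.

Section 3 shows that the additional instruments can be entirely uninformative about causal effects of size below $\Delta$. Section 4 constructs an honest interval of half-length at most $(1+o_P(1))\Delta$. Section 5 shows, for symmetric effect distributions, that selection on exposure associations cannot reach this accuracy. Section 6 adds valid instruments and finds exactly how much the invalid ones can reduce worst-case risk.

We write $\varphi_s$ for the $N(0,s)$ density and $[p]$ for $\{1,\dots,p\}$. Limits are taken as $p\to\infty$. Proofs are collected in the Supplementary Material.

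## 2 Many weak instruments and bounded pleiotropy

### 2.1 Summary data

There are $p$ additional, possibly invalid, variants with $\beta_{Y_j}=\theta\beta_{X_j}+\tau_j$. Standard errors are known and do not vary across variants, as in PDZB's simulations. We choose the units of the exposure so that both studies have the same standard error $\sigma=\Theta(1/\sqrt n)$. Dividing by $\sigma$, put

$$
X_j=\hat\beta_{X_j}/\sigma,\quad Y_j=\hat\beta_{Y_j}/\sigma,\quad \mu_j=\beta_{X_j}/\sigma,\quad t_j=\tau_j/\sigma,\quad \bar t=\bar\tau/\sigma .
$$

**Assumption 1** (summary data and support restriction). *For $j\in[p]$, $X_j=\mu_j+e_j$ and $Y_j=\theta\mu_j+t_j+e_j'$. The errors are independent $N(0,1)$ variables, independent of $(\mu,t)$. We have $|t_j|\le\bar t$ and $|\theta|\le\bar\theta$, where $\bar t$ is known and $\bar\theta>0$ is a known constant.*

**Assumption 2** (size of pleiotropy). *$N:=p\bar t^{\,2}\to\infty$ and $\bar t=O(1)$.*

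PDZB's rate condition is $N=O(1)$.

### 2.2 Instrument strength

**Assumption 3** (weak instruments with normal tails). *The $\mu_j$ are independent draws from a fixed law*

$$
G(d\mu)=\varphi_\lambda(\mu)\,\tilde G(d\mu),\qquad \tilde G(d\mu)=a(\mu)\,d\mu+H(d\mu),
$$

*where $\lambda>0$, $0<\inf a\le\sup a<\infty$, and $H$ is a finite non-negative measure.*

The leading case is $G=N(0,\lambda)$, for which $\lambda$ is the concentration parameter. Assumption 3 also covers finite mixtures of centred normals with largest variance $\lambda$, with or without a point mass at zero. It continues to hold after screening at a fixed significance level in an independent sample.

A *pleiotropy mechanism* $\Pi$ is any conditional law of $t\in[-\bar t,\bar t]^p$ given $\mu$. We write $P_{\theta,\Pi}$ for the resulting law of the data. An interval $CI$ is *honest* at level $1-\alpha$ if

$$
\liminf_p\ \inf_{\theta,\Pi}P_{\theta,\Pi}(\theta\in CI)\ge1-\alpha .
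$$

Coverage for every fixed $(\theta,\mu,t)$ implies honesty in this sense.

### 2.3 Three levels of accuracy

Define

$$
r=\frac{\lambda}{1+\lambda},\qquad q=\frac{r}{1+\sqrt{1-r^2}},\qquad \kappa=\frac{\sqrt{1-r^2}}{\log(1/q)},
$$

$$
\Delta_0=\frac{\bar t}{\sqrt{2\lambda\log N}},\qquad \Delta=\frac{\Delta_0}{\sqrt\kappa},\qquad \Delta_+=\frac{\Delta_0}{\sqrt r}.
$$

If $r=\operatorname{sech}y$, then $\kappa=(\tanh y)/y$ and $\kappa/r=(\sinh y)/y$. Hence $\Delta_0<\Delta<\Delta_+$, and both ratios diverge as $\lambda\to0$.

An investigator who knew $\mu$ could approach accuracy $\Delta_0$. Let $S$ contain the variants with $\mu_j>L=\sqrt{2(1-\varepsilon)\lambda\log N}$. The estimator $\sum_SY_j/\sum_S\mu_j$ has bias at most $\bar t/L$. Its standard deviation is of smaller order, because $\bar t^{\,2}|S|\to\infty$ in probability.

We show that $\Delta$ is the best accuracy when $\mu$ is unknown, and that $\Delta_+$ is a limit for selection.

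| $\lambda$ | $r$ | $\kappa$ | $\Delta/\Delta_0$ | $\Delta_+/\Delta$ |
|---|---|---|---|---|
| 16 | 0.941 | 0.961 | 1.02 | 1.01 |
| 4 | 0.800 | 0.866 | 1.07 | 1.04 |
| 1 | 0.500 | 0.658 | 1.23 | 1.15 |
| 0.1 | 0.091 | 0.322 | 1.76 | 1.88 |
| 0.01 | 0.010 | 0.188 | 2.30 | 4.36 |

Table 1. The asymptotic cost of unknown instrument strength ($\Delta/\Delta_0$), and a lower bound on the further cost of selection ($\Delta_+/\Delta$).

## 3 A lower bound under a support restriction

Fix $\varepsilon\in(0,1/2)$. Let $P_0$ be the law of the data when $\theta=0$ and the $t_j$ are independent and uniform on $[-\varepsilon\bar t,\varepsilon\bar t]$, independently of $\mu$. Thus $P_0$ has no causal effect and only slight, balanced pleiotropy.

**Theorem 1** (Undetectable causal effects). *Under Assumptions 1–3, there are mechanisms $\Pi_\theta$ such that*

$$
\sup_{|\theta|\le(1-2\varepsilon)\Delta}\|P_{\theta,\Pi_\theta}-P_0\|_{TV}\to0 .
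$$

*Consequently, even if $G$ is known:*

*(i) every honest interval satisfies $\liminf_p P_0\{\operatorname{length}(CI)\ge2(1-2\varepsilon)\Delta\}\ge1-2\alpha$;*

*(ii) every estimator $\tilde\theta$ satisfies $\liminf_p\sup_{\theta,\Pi}P_{\theta,\Pi}\{|\tilde\theta-\theta|\ge(1-2\varepsilon)\Delta\}\ge1/2$.*

This goes beyond a failure of identification. If $\bar t$ is constant, population associations determine $\theta$ to within $\bar t/\max_j|\mu_j|$, which is $(1+o_P(1))\Delta_0$. Yet Theorem 1 hides effects larger than that. Pleiotropy cannot cancel such an effect on the strongest variants. The mechanism instead perturbs the more numerous weaker variants, so that the two contributions cancel once strengths are measured with noise.

## 4 Attaining the bound

### 4.1 Hermite weights

Suppose variant $j$ receives weight $\psi(X_j)$. Pleiotropy is unrelated to sampling error, so it enters the bias only through the expected weight $E[\psi(X_j)\mid\mu_j]$. We choose $\psi$ so that this expected weight is non-negative, and so that in aggregate it falls on variants that are truly strong.

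Let $h_0,h_1,\dots$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$. Each $h_i(u)$ is $e^{-u^2/2}$ times a polynomial of degree $i$. Put

$$
b_1^2=\frac1{\lambda\sqrt{1-r^2}},\quad b_2^2=\frac{\sqrt{1-r^2}}2,\quad u_i(\mu)=\sqrt{b_1}\,h_i(b_1\mu),\quad v_i(x)=\sqrt{b_2}\,h_i(b_2x).
$$

Let $\mathcal H_k$ be the span of $u_0,\dots,u_k$. For an integer $k\ge0$, set $k_0=\lfloor k/2\rfloor$, $J=\lceil\log(k_0+2)\rceil$, and

$$
g_i(\mu)=\Big(\frac{b_1}{\sqrt2}\Big)^{1/2}h_i\Big(\frac{b_1\mu}{\sqrt2}\Big),\qquad g=\frac1{\sqrt J}\sum_{i=k_0-J+1}^{k_0}g_i,\qquad F=g^2 .
$$

Then $F$ is a probability density. It equals $e^{-b_1^2\mu^2/2}$ times a polynomial of degree at most $k$, so we can write $F=\sum_{i\le k}F_iu_i$. Our weight function is

$$
\psi(x)=\varphi_{1+\lambda}(x)^{-1/2}\sum_{i\le k}q^{-i/2}F_i\,v_i(x). \tag{1}
$$

Lemma S.2 shows that its expected value is proportional to $F(\mu_j)/\varphi_\lambda(\mu_j)$, and that $\Psi:=\psi^2+\psi'^2$ is bounded.

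### 4.2 Confidence intervals

Suppose $N\ge3$. Let $\ell=\lceil\log N\rceil$ and $\gamma=\alpha/(3\ell^3)$. Since $\lambda$ is unknown, we try each value in the grid $\{i/\ell^2:i\in[\ell^3]\}$. At each trial value, compute $q$, and form (1) with

$$
k=\Big\lfloor\frac{\log N-\sqrt{\log N}}{\log(1/q)}\Big\rfloor .
$$

Then calculate

$$
\hat A=\sum_j\psi(X_j),\qquad \hat B=\sum_j\{X_j\psi(X_j)-\psi'(X_j)\},\qquad \hat D=\sum_j\psi(X_j)Y_j,
$$

$$
\hat W=\sum_j\Psi(X_j),\qquad \hat R=(1+2\bar t+\bar\theta)\big\{(\hat W/\gamma)^{1/2}+\|\Psi\|_\infty^{1/2}/\gamma\big\}.
$$

The trial interval has centre $\hat D/\hat B$ and radius $\max(\bar t\hat A+\hat R,0)/|\hat B|$. If $\hat B=0$, take centre zero and infinite radius. Let $\hat\theta$ and $\hat\Delta$ be the centre and radius of the shortest trial interval, breaking ties by grid order.

**Theorem 2** (Finite-sample coverage and optimal length).

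*(i) Under Assumption 1, for every $p$ with $N\ge3$ and every fixed $(\theta,\mu,t)$,*

$$
P(|\hat\theta-\theta|\le\hat\Delta)\ge1-\alpha .
$$

*(ii) Under Assumptions 1–3, if $\alpha$ is fixed or $\alpha=1/\ell$, then $\hat\Delta\le(1+o_P(1))\Delta$, uniformly in $(\theta,\Pi)$.*

Theorems 1 and 2 identify $\Delta$ as the minimax half-length for every fixed $\alpha<1/2$. Assumption 3 is needed for the length of the interval, but not for its coverage.

For comparison, PDZB's bias bound for the full set of additional instruments, used alone, is

$$
\bar t\sum_j\big(|X_j|+\sqrt{2/\pi}\big)\Big/\sum_j(X_j^2-1).
$$

This is of order $\bar t$, so it exceeds $\Delta$ by a factor of order $\sqrt{\log N}$. A tighter bound for the same estimator would not remove that factor: the exact worst case of their bias expression, $\bar t\sum_j|\mu_j|/\sum_j\mu_j^2$, is also of order $\bar t$.

## 5 The limits of instrument selection

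Call weights $\omega_j=\omega_j(X_1,\dots,X_p)$ *sign-preserving* if $\omega_jX_j\ge0$ for all $j$. On any set $S$ chosen from the exposure data, the inverse-variance weighted and LIML estimates both have the sign of $\sum_{j\in S}X_jY_j$, which is a sign-preserving weighted sum. Posterior mean weights under a symmetric prior are also sign-preserving.

**Theorem 3** (Selection is not optimal). *Let Assumptions 1–3 hold with $G$ symmetric. Fix $\varepsilon\in(0,1)$ and set $\theta=(1-\varepsilon)\Delta_+$. There is a mechanism $\Pi$ such that*

$$
\limsup_p\ \sup_\omega\ P_{\theta,\Pi}\Big(\sum_j\omega_jY_j>0\Big)\le\frac12,
$$

*where the supremum is over all sign-preserving weights.*

Take $\varepsilon$ small enough that $(1-\varepsilon)\sqrt{\kappa/r}>1$. At this effect size, all these methods are asymptotically no better than a coin toss at finding the direction of causation. Under the same law, Theorem 2 with $\alpha=1/\ell$ gives $\hat\theta>0$ with probability tending to one.

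Our $\hat\theta$ is itself a weighted sum of the $Y_j$, with weights that depend only on the exposure data. It therefore succeeds by using some instruments with their sign reversed. The reason is a form of the winner's curse. Variants with a large measured association $x$ typically have strength near $rx$, and selection cannot separate them from the rarer variants that are stronger still. Weights of alternating sign cancel the former in expectation and retain the latter.

Theorem 3 does not cover sets formed using outcome data, such as PDZB's clusters of ratio estimates. Theorem 1 does.

## 6 Estimation with valid instruments

**Assumption 4** (valid instruments). *We also observe $(X_j,Y_j)$ as in Assumption 1 for a further set $V$ of fixed size, independently of the other data. For $j\in V$, $t_j=0$ and $\mu_j$ is non-random, and $\eta:=\sum_{j\in V}\mu_j^2\to\infty$.*

We measure worst-case asymptotic mean square error near the null by

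$$
\mathcal R(\tilde\theta)=\lim_{B\to\infty}\ \limsup_p\ \sup_{|\theta|\le B/\sqrt\eta,\ \Pi}E_{\theta,\Pi}\min\{B,\ \eta(\tilde\theta-\theta)^2\}.
$$

The estimator $\hat\theta_V=\sum_VX_jY_j/\hat\eta$, where $\hat\eta=\sum_VX_j^2$, has $\mathcal R=1$.

Let $\rho(c)$ be the minimax mean square error for estimating a mean in $[-c,c]$ from one normal observation of unit variance. It is known that $\rho$ is continuous on $[0,\infty]$, that $\rho(c)\le c^2/(1+c^2)$ for finite $c$, and that $\rho(\infty)=1$. For finite $c$, the minimax rule $T_c$ is the posterior mean under a prior on $[-c,c]$, so it is bounded and continuous (Bickel, 1981; Casella and Strawderman, 1981; Donoho et al., 1990).

**Theorem 4** (Exact gain from invalid instruments). *Under Assumptions 1–4, if $\sqrt\eta\,\Delta\to c\in[0,\infty]$, then*

$$
\min_{\tilde\theta}\mathcal R(\tilde\theta)=\rho(c).
$$

*For $c=\infty$ the minimum is attained by $\hat\theta_V$. For $c<\infty$ it is attained by*

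$$
\hat\theta+\hat\eta^{-1/2}\,T_c\big(\hat\eta^{1/2}(\hat\theta_V-\hat\theta)\big),
$$

*where $\hat\theta$ is computed from the additional instruments with $\alpha=1/\ell$.*

Invalid instruments therefore reduce worst-case risk if and only if $c<\infty$. Two cases show how far PDZB's rate condition can be relaxed.

First, suppose $\eta=\Theta(p)$, so that the valid instruments hold a fixed share of the information. Then $\sqrt\eta\,\Delta$ is of order $\sqrt{N/\log N}$ and diverges. No worst-case gain survives once $N\to\infty$.

Second, suppose $\eta=o(p)$ and $\log(p/\eta)=O(\eta)$. For $c\in(0,\infty)$, the bound

$$
\bar t=c\,\sqrt{\frac{2\lambda\kappa\log(p/\eta)}{\eta}}
$$

satisfies Assumption 2 with $\log N\sim\log(p/\eta)$, and it gives minimax risk $\rho(c)<1$. The additional instruments help even though the worst-case bias from pooling them all exceeds the standard error of $\hat\theta_V$ by a diverging factor.

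## 7 Conclusion

Under Assumptions 1–3, the worst-case value of many weak and possibly invalid instruments is that they confine the causal effect to an interval of half-length $\Delta$. The constant $\kappa$ measures the unavoidable cost of not knowing which instruments are strong. It lies strictly between the value $1$ available with known strengths and the value $r$ that limits selection on exposure data when effects are symmetric.

These are first-order results on a logarithmic scale. The interval in Section 4 uses crude Chebyshev bounds in order to establish attainability, and we make no claim that it is short at present sample sizes. Table 1 also shows that selection need lose little when instruments are fairly strong, as far as our bound can tell. Unequal standard errors, other tail behaviour, and sharper bounds at a fixed non-zero causal effect are not treated here.

---

# Supplementary Material: Theoretical Results

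## Notation

Let CS and CH denote the Cauchy–Schwarz and Chebyshev inequalities. Constants $C$ may change between lines. They may depend on $G$, $\varepsilon$, $\bar\theta$ and $\sup_p\bar t$, but not on $p$, $k$ or $\theta$. Those in Lemmas S.1–S.4 are uniform for $\lambda$ in compact subsets of $(0,\infty)$.

The norm $\|\cdot\|_2$ is taken with respect to Lebesgue measure. Put

$$
f=\varphi_{1+\lambda},\qquad L_k=\sqrt{2k}/b_1,\qquad \delta=e^{-\sqrt{\log N}} .
$$

Note that $\delta$ tends to zero faster than any power of $1/\log N$. Also,

$$
k\sim\frac{\log N}{\log(1/q)}\quad\Longrightarrow\quad L_k\sim\sqrt{2\lambda\kappa\log N}=\bar t/\Delta. \tag{S.1}
$$

We use three classical facts (Szegő, 1975; Thangavelu, 1993, Chapter 1). The first is Mehler's formula: for $0<z<1$,

$$
\sum_{i\ge0}z^ih_i(u)h_i(v)=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big\{-\frac{(1+z^2)(u^2+v^2)-4zuv}{2(1-z^2)}\Big\}. \tag{S.2}
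$$

When $u=v$, the exponent is $-u^2(1-z)/(1+z)$. The second is the pair of recurrences

$$
uh_i=\sqrt{\tfrac i2}\,h_{i-1}+\sqrt{\tfrac{i+1}2}\,h_{i+1},\qquad h_i'=\sqrt{\tfrac i2}\,h_{i-1}-\sqrt{\tfrac{i+1}2}\,h_{i+1}. \tag{S.3}
$$

The third is the uniform bound

$$
\|h_i\|_\infty\le C(i+1)^{-1/12}. \tag{S.4}
$$

We drop the index $j$ when discussing a single variant. Let $f_G$ be the marginal density of $X$. Since $\varphi_\lambda(\mu)\varphi_1(x-\mu)=f(x)\varphi_r(\mu-rx)$, Assumption 3 gives, for all $x$,

$$
C^{-1}f(x)\le f_G(x)\le Cf(x),\qquad E[(\mu-rx)^2\mid X=x]\le C. \tag{S.5}
$$

## Hermite expansions

**Lemma S.1** (Diagonalisation; cf. Polyanskiy and Wu, 2021). *For some $c_\lambda>0$, continuous in $\lambda$,*

$$
\varphi_\lambda(\mu)\varphi_1(x-\mu)=c_\lambda\sqrt{f(x)}\sum_{i\ge0}q^{i/2}u_i(\mu)v_i(x).
$$

*Moreover, $\sum_iq^iv_i(x)^2\le Cf(x)$.*

*Proof.* From $2q/(1+q^2)=r$ we obtain

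$$
\frac{1+q}{1-q}=\frac{\sqrt{1-r^2}}{1-r},\qquad \frac{4q}{(1-q)^2}=2\lambda .
$$

In (S.2), take $z=\sqrt q$, $u=b_1\mu$ and $v=b_2x$. The exponent becomes

$$
-\frac{\mu^2}{2r}+\mu x-\frac{(1+r)x^2}4 .
$$

This is also the exponent of $\varphi_\lambda(\mu)\varphi_1(x-\mu)/\sqrt{f(x)}$, which proves the identity.

Next take $z=q$ and $u=v=b_2x$. The exponent is $-(1-r)x^2/2$, which is that of $f$. ∎

By (S.4), the first series converges absolutely and uniformly. For each $\mu$ it also converges in $L^2(dx)$.

**Lemma S.2** (Properties of the weights). *The function $\psi$ in (1) satisfies $\varphi_\lambda(\mu)E[\psi(X)\mid\mu]=c_\lambda F(\mu)$, and*

$$
\int(\Psi+x^2\psi^2)f\,dx\le C(k+1)q^{-k},\qquad \|\Psi\|_\infty\le C(k+1)q^{-2k}.
$$

*Proof.* The identity follows from Lemma S.1 and orthonormality of the $v_i$.

By (S.4), $\|g\|_\infty\le C$, so $\|F\|_2^2\le\|F\|_\infty\le C$. Write $\psi=s/\sqrt f$. Then $s$ lies in the span of $v_0,\dots,v_k$, and $\|s\|_2\le Cq^{-k/2}$. We have

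$$
x\psi=\frac{xs}{\sqrt f},\qquad \psi'=\frac{s'+xs/(2+2\lambda)}{\sqrt f}.
$$

By (S.3), both numerators lie in the span of $v_0,\dots,v_{k+1}$ and have norm at most $C\sqrt{k+1}\,q^{-k/2}$. This gives the integral bound.

For any $\tilde s$ in that span, CS and Lemma S.1 give

$$
\tilde s(x)^2\le q^{-k-1}\|\tilde s\|_2^2\sum_iq^iv_i(x)^2\le Cq^{-k}\|\tilde s\|_2^2\,f(x).
$$

This gives the uniform bound. ∎

The next two lemmas show that a density in $\mathcal H_k$ can concentrate at $L_k$, but that every unit-norm function in $\mathcal H_k$ is negligible beyond $(1+\varepsilon)L_k$.

**Lemma S.3** (Concentration at $L_k$). *As $k\to\infty$,*

$$
\int(\mu/L_k-1)^2F\,d\mu\to0,\qquad \sup_\mu\,(1+|\mu|/L_k)F(\mu)\to0 .
$$

*Proof.* By (S.3),

$$
(\mu/L_k)g_i=\sqrt{\tfrac{i}{2k}}\,g_{i-1}+\sqrt{\tfrac{i+1}{2k}}\,g_{i+1}.
$$

For the indices appearing in $g$, both coefficients are $1/2+O(J/k)$. Expand $(\mu/L_k-1)g$ in the orthonormal system $(g_i)$. It has at most $J+2$ non-zero coefficients. The four at the ends are $O(J^{-1/2})$, and the rest are $O(J^{1/2}/k)$. Its squared norm is therefore $O(1/J)$, which proves the first claim.

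By (S.4), both $g$ and $(\mu/L_k)g$ are bounded by $C\sqrt J\,k^{-1/12}\to0$. This proves the second claim. ∎

**Lemma S.4** (Decay beyond $L_k$). *Let $S_k=(\sum_{i\le k}u_i^2)^{1/2}$. For each $\varepsilon>0$ there is $\xi>0$ such that $S_k(\mu)\le Ce^{-\xi\mu^2}$ whenever $|\mu|\ge(1+\varepsilon)L_k$.*

*Proof.* Apply (S.2) with $z=e^{-2y}$ and $u=v=b_1\mu$. Since $2k\le u^2/(1+\varepsilon)^2$,

$$
\sum_{i\le k}h_i(u)^2\le C_y\,e^{2ky-u^2\tanh y}\le C_y\exp\big[-u^2\{\tanh y-y/(1+\varepsilon)^2\}\big].
$$

The term in braces is positive for a small enough fixed $y>0$. ∎

## Proof of Theorem 1 (Undetectable causal effects)

Take $p$ large and $|\theta|\le(1-2\varepsilon)\Delta$. Set

$$
L=\frac{1-\varepsilon}{1-2\varepsilon}\,\frac{\bar t}{\Delta},\quad k=\Big\lceil\frac{\log N+\sqrt{\log N}}{\log(1/q)}\Big\rceil,\quad M=\Big\lceil\frac{\log N}{\sqrt{\log\log N}}\Big\rceil,\quad K=\frac2{\sqrt\kappa}.
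$$

Let $I=[-L,L]$ and $I'=[-KL,KL]$. Then $|\theta|L\le(1-\varepsilon)\bar t$, $Nq^k\le\delta$, and $L^2=\Theta(\log N)$. By (S.1), $L\ge(1+\varepsilon)L_k$ for large $p$.

**Part (a): the mechanism.** Write $w=\theta\mu+t=\varepsilon\bar t z$. Under $P_0$, $z$ has the uniform law $\nu$ on $[-1,1]$.

Let $Q_m$ be the Legendre polynomials, orthonormal in $L^2(\nu)$. For $m\ge1$, Laplace's integral formula gives

$$
|Q_m(z)|\le\sqrt{2m+1}\,\{2\max(1,|z|)\}^m\le\{4\max(1,|z|)\}^m.
$$

The mechanism $\Pi_\theta$ treats the variants independently, as follows.

- If $\mu\notin I$, set $t=0$. Then $z=z(\mu):=\theta\mu/(\varepsilon\bar t)$, and $|z(\mu)|\le|\mu|/(\varepsilon L)$.
- If $\mu\in I$, draw $z$ from the density $1+\sum_{m=1}^M\zeta_m(\mu)Q_m(z)$ with respect to $\nu$, and set $t=\varepsilon\bar tz-\theta\mu$. Then $|t|\le\bar t$.

We now choose the $\zeta_m$. For $s\in\mathcal H_k$, CS gives $|s|\le\|s\|_2S_k$. By Lemma S.4,

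$$
\int_Is^2\,d\tilde G\ge(\inf a)\Big(1-\int_{I^c}S_k^2\,d\mu\Big)\|s\|_2^2\ge C^{-1}\|s\|_2^2 .
$$

Thus $\int_Is_1s_2\,d\tilde G$ is an inner product on $\mathcal H_k$. There is therefore a unique $\zeta_m\in\mathcal H_k$ with

$$
\int_I\zeta_ms\,d\tilde G=-\int_{I'\setminus I}Q_m(z(\mu))\,s\,d\tilde G\qquad\text{for all }s\in\mathcal H_k. \tag{S.6}
$$

Taking $s=\zeta_m$ and applying Lemma S.4 again,

$$
\|\zeta_m\|_2\le C(4K/\varepsilon)^m\int_{I^c}S_k\,d\tilde G\le C(4K/\varepsilon)^me^{-\xi L^2}.
$$

By (S.4), $\|\zeta_m\|_\infty\le C\sqrt{k+1}\,\|\zeta_m\|_2$. Since $M=o(\log N)$,

$$
\sup_{\mu\in I,\ |z|\le1}\Big|\sum_{m=1}^M\zeta_m(\mu)Q_m(z)\Big|\le C\sqrt{k+1}\,M(16K/\varepsilon)^Me^{-\xi L^2}\to0 .
$$

The proposed density is therefore positive. It integrates to one because $\int Q_m\,d\nu=0$ for $m\ge1$.

**Part (b): moments.** Let

$$
d_m(\mu)=E_{\Pi_\theta}[w^m\mid\mu]-(\varepsilon\bar t)^m\int z^m\,d\nu .
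$$

The polynomial $z^m-\int z^m\,d\nu$ is a linear combination of $Q_1,\dots,Q_m$. For $1\le m\le M$, $E_{\Pi_\theta}[Q_m(z)\mid\mu]$ equals $\zeta_m(\mu)$ on $I$ and $Q_m(z(\mu))$ elsewhere. Hence (S.6) gives

$$
\int_{I'}d_mu_i\,d\tilde G=0\qquad(1\le m\le M,\ i\le k). \tag{S.7}
$$

Under both laws $|w|\le\bar t\max(1,|\mu|/L)$. So for all $m\ge1$,

$$
|d_m(\mu)|\le2\{\bar t\max(1,|\mu|/L)\}^m. \tag{S.8}
$$

**Part (c): the distance.** Let $\pi_\theta$ and $\pi_0$ be the densities of one pair $(X,Y)$ under $P_{\theta,\Pi_\theta}$ and $P_0$. By symmetry of $\nu$,

$$
\pi_0(x,y)=f_G(x)\varphi_1(y)\,E_0[\cosh(wy)e^{-w^2/2}]\ge e^{-\bar t^2/2}f_G(x)\varphi_1(y).
$$

We also have

$$
\int\frac{\varphi_1(y-w)\varphi_1(y-w')}{\varphi_1(y)}\,dy=e^{ww'}=\sum_{m\ge0}\frac{(ww')^m}{m!}.
$$

Define the seminorm $\|d\|_*^2=E\{E[d(\mu)\mid X]^2\}$. Expanding the square and integrating over $y$ first,

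$$
\chi^2:=\iint\frac{(\pi_\theta-\pi_0)^2}{\pi_0}\le C\sum_{m\ge1}\frac{\|d_m\|_*^2}{m!}.
$$

The interchange of sum and integral is justified because $e^{w^2/2}$ is integrable under both laws once $\bar t^{\,2}/L^2\le1/(8\lambda)$. By Jensen's inequality, $\|d\|_*^2\le\int d^2\,dG$. We split $d_m=d_m1_{I'}+d_m1_{I'^c}$ and bound three sums.

First, let $m\le M$. By (S.5), Lemma S.1 and Parseval's identity,

$$
\|d_m1_{I'}\|_*^2\le C\sum_{i\ge0}q^i\Big(\int_{I'}d_mu_i\,d\tilde G\Big)^2 .
$$

The terms with $i\le k$ vanish by (S.7). By (S.4), (S.8) and $\tilde G(I')\le CL$, the rest sum to at most $CL^2q^k(K\bar t)^{2m}$. Since $\bar t=O(1)$,

$$
\sum_{m=1}^M\frac{\|d_m1_{I'}\|_*^2}{m!}\le C\bar t^{\,2}L^2q^k .
$$

Second, by (S.8),

$$
\sum_{m>M}\frac{\|d_m1_{I'}\|_*^2}{m!}\le4\sum_{m>M}\frac{(K\bar t)^{2m}}{m!}\le\bar t^{\,2}\,\frac{C^M}{M!}.
$$

Third, by (S.8), the inequality $e^x-1\le xe^x$, and Assumption 3,

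$$
\sum_{m\ge1}\frac{\|d_m1_{I'^c}\|_*^2}{m!}\le4\int_{I'^c}\big(e^{\bar t^2\mu^2/L^2}-1\big)\,dG\le C\bar t^{\,2}e^{-K^2L^2/(4\lambda)}\le\frac{C\bar t^{\,2}}{N^2}.
$$

The last step uses $L^2\ge2\lambda\kappa\log N$. Combining the three bounds with $p\bar t^{\,2}=N$,

$$
p\chi^2\le C\Big(L^2\delta+\frac{NC^M}{M!}+\frac1N\Big)\to0,
$$

because $M\log M/\log N\to\infty$. The chi-square divergence between the product laws is $(1+\chi^2)^p-1\to0$, so their total variation distance also tends to zero. All bounds are uniform in $\theta$.

**Part (d): consequences.** Let $\theta_\pm=\pm(1-2\varepsilon)\Delta$. These lie in $[-\bar\theta,\bar\theta]$ eventually, since $\Delta\to0$.

Under $P_0$, an honest interval covers each of them with probability at least $1-\alpha-o(1)$. It covers both with probability at least $1-2\alpha-o(1)$, which proves (i).

One of the events $\{\tilde\theta\le0\}$ and $\{\tilde\theta\ge0\}$ has $P_0$-probability at least $1/2$. Evaluating it at $\theta_+$ or $\theta_-$, respectively, proves (ii). ∎

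## Proof of Theorem 2 (Coverage and length)

**Part (i).** Fix $(\theta,\mu,t)$ and a trial value. Gaussian integration by parts gives

$$
E[\psi'(X_j)-e_j\psi(X_j)]=0,\qquad E\big[\{\psi'(X_j)-e_j\psi(X_j)\}^2\big]=E\Psi(X_j). \tag{S.9}
$$

Let $U_\pm=\pm(\hat D-\theta\hat B)-\bar t\hat A$. Then

$$
U_\pm=\sum_j\Big[(\pm t_j-\bar t)\psi(X_j)\pm e_j'\psi(X_j)\pm\theta\{\psi'(X_j)-e_j\psi(X_j)\}\Big].
$$

By Lemma S.2, $E\psi(X_j)\ge0$ whatever the value of $\mu_j$. Hence $EU_\pm\le0$. With $W=E\hat W$, Minkowski's inequality and (S.9) give

$$
\operatorname{Var}(U_\pm)\le(1+2\bar t+\bar\theta)^2W .
$$

Also $\operatorname{Var}(\hat W)\le\|\Psi\|_\infty W$. By CH, with probability at least $1-3\gamma$,

$$
\max(U_+,U_-)\le(1+2\bar t+\bar\theta)\sqrt{W/\gamma}\qquad\text{and}\qquad W\le\hat W+\sqrt{\|\Psi\|_\infty W/\gamma}.
$$

The second inequality implies $W^{1/2}\le\hat W^{1/2}+(\|\Psi\|_\infty/\gamma)^{1/2}$. The first then gives

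$$
|\hat D-\theta\hat B|\le\bar t\hat A+\hat R .
$$

By a union bound, all $\ell^3$ trial intervals contain $\theta$ with probability at least $1-\alpha$.

**Part (ii).** The radii depend only on the $X_j$, whose law does not involve $(\theta,\Pi)$. It is enough to bound one radius.

For large $p$, the grid contains some $\lambda'\in[\lambda,\lambda+\ell^{-2}]$. Compute $q,k,L_k,F$ and $\psi$ at $\lambda'$. Then $q^{-k}\le N\delta$, $k=\Theta(\ell)$, and $L_k\sim\bar t/\Delta$ by (S.1) and continuity in $\lambda$.

The ratio $\varrho=\varphi_\lambda/\varphi_{\lambda'}$ is bounded. It is at least $1/2$ on $[-2L_k,2L_k]$ for large $p$, because $L_k^2=O(\ell)$. By Lemma S.2 and (S.9),

$$
A_0:=\frac{E\hat A}p=c_{\lambda'}\int F\varrho\,d\tilde G,\qquad B_0:=\frac{E\hat B}p=c_{\lambda'}\int\mu F\varrho\,d\tilde G .
$$

The first claim of Lemma S.3 gives $\int_{|\mu|\le2L_k}F\,d\mu\to1$, so $A_0\ge C^{-1}$. The two claims together give

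$$
|B_0/L_k-A_0|\le C\int|\mu/L_k-1|\,F\,\{d\mu+H(d\mu)\}\to0 .
$$

By (S.5), $f_G\le C\varphi_{1+\lambda'}$. Lemma S.2 therefore bounds the second moments of the summands in $\hat A$ and $\hat B$, and also $E\Psi(X)$, by $C\ell N\delta$. Since $N/p=\bar t^{\,2}=O(1)$, CH gives

$$
\hat A/p=A_0+o_P(1),\qquad \hat B/p=B_0+o_P(1).
$$

Finally, $1/\gamma=O(\ell^4)$, $\hat W=O_P(p\ell N\delta)$ and $\|\Psi\|_\infty^{1/2}=O(\sqrt\ell\,N\delta)$. Hence

$$
\hat R/p=O_P\big\{\ell^5(\bar t\sqrt\delta+\bar t^{\,2}\delta)\big\}=o_P(\bar t).
$$

The radius at $\lambda'$ is thus $(1+o_P(1))\,\bar t/L_k=(1+o_P(1))\Delta$. ∎

## Proof of Theorem 3 (Selection is not optimal)

Let $L=\bar t/\theta$, and take

$$
t_j=-\operatorname{sign}(\mu_j)\min(2\theta|\mu_j|,\bar t).
$$

Then $Y_j=w(\mu_j)+e_j'$, where $w$ is odd, equals $-\theta\mu$ on $[0,L/2]$, and equals $\theta(\mu-L)$ on $[L/2,\infty)$. In particular, $w$ is $\theta$-Lipschitz.

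Let $\bar w(x)=E[w(\mu)\mid X=x]$. By (S.5),

$$
|\bar w(x)-w(rx)|\le C\theta,\qquad \operatorname{Var}\{w(\mu)\mid X\}\le C\theta^2. \tag{S.10}
$$

Put $x_0=(1-\varepsilon/2)L/r$. Since $L\to\infty$, for large $p$ we have

$$
\bar w(x_0)\le\theta(C-\varepsilon L/2)<0 .
$$

By symmetry of $G$, $\bar w$ is odd and has the sign of

$$
\Gamma(x)=\int_{(0,\infty)}w(\mu)\sinh(\mu x)\,e^{-\mu^2/2}\,G(d\mu).
$$

For $0<x\le x_0$, the ratio $\sinh(\mu x)/\sinh(\mu x_0)$ is non-increasing in $\mu>0$, because $y\coth y$ is increasing. Since $w\le0$ on $(0,L]$ and $w\ge0$ on $[L,\infty)$,

$$
\Gamma(x)\le\frac{\sinh(Lx)}{\sinh(Lx_0)}\,\Gamma(x_0)<0 .
$$

Hence any sign-preserving weights satisfy $\omega_j\bar w(X_j)\le0$ whenever $|X_j|\le x_0$.

Let $T^2=\sum_j\bar w(X_j)^2\,1\{|X_j|>x_0\}$. Using $\lambda/r=1+\lambda$,

$$
x_0^2=\Big(\frac{1-\varepsilon/2}{1-\varepsilon}\Big)^2\,2(1+\lambda)\log N\ge2(1+\varepsilon)(1+\lambda)\log N .
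$$

By (S.10), $|\bar w(x)|\le C\theta(1+|x|)$. So (S.5) gives

$$
ET^2\le Cp\,\theta^2x_0\,e^{-x_0^2/(2+2\lambda)}\le CN^{-\varepsilon}.
$$

Now condition on all the $X_j$. If $\omega=0$, the weighted sum is not positive. Otherwise rescale so that $\sum_j\omega_j^2=1$, and write

$$
\sum_j\omega_jY_j=\sum_j\omega_j\bar w(X_j)+\sum_j\omega_j\{w(\mu_j)-\bar w(X_j)\}+\sum_j\omega_je_j' .
$$

The first term is at most $T$, by CS. The second has conditional mean zero and variance at most $C\theta^2$. The third is conditionally $N(0,1)$. For any $y>0$, with $\Phi$ the standard normal distribution function,

$$
P_{\theta,\Pi}\Big(\sum_j\omega_jY_j>0\Big)\le\frac{C(N^{-\varepsilon}+\theta^2)}{y^2}+\Phi(2y).
$$

The bound does not depend on $\omega$, and $\theta\to0$. Let $p\to\infty$ and then $y\to0$. ∎

## Proof of Theorem 4 (Exact gain)

**Lower bound.** There is nothing to prove if $c=0$. Otherwise fix a finite $c'\in(0,c)$. Choose $\varepsilon$ so that $c'/\sqrt\eta\le(1-2\varepsilon)\Delta$ eventually. Restrict attention to $|\theta|\le c'/\sqrt\eta$ and $\Pi=\Pi_\theta$.

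By Theorem 1, replacing the law of the additional data by $P_0$ changes the truncated risk by $o(1)$, uniformly in these $\theta$. After this replacement, and treating $(\mu_j)_{j\in V}$ as known, the statistic

$$
\eta^{-1/2}\sum_{j\in V}\mu_jY_j\sim N(\sqrt\eta\,\theta,1)
$$

is sufficient for $\theta$.

Let $B\ge\max(c',4c'^2)$. The projection of $\sqrt\eta\,\tilde\theta$ onto $[-c',c']$ has squared error at most $\min\{B,\eta(\tilde\theta-\theta)^2\}$. Hence $\mathcal R(\tilde\theta)\ge\rho(c')$. Let $c'\uparrow c$.

**Upper bound.** Fix $B$, and take any sequence $(\theta,\Pi)$ with $|\theta|\le B/\sqrt\eta$. Since $|V|$ is fixed and $\theta\to0$, we have $\hat\eta/\eta\to1$ in probability, and

$$
Z:=\hat\eta^{1/2}(\hat\theta_V-\theta)=\hat\eta^{-1/2}\sum_{j\in V}X_j(e_j'-\theta e_j)
$$

converges in distribution to $N(0,1)$. This gives $\mathcal R(\hat\theta_V)=1$, which settles the case $c=\infty$.

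For $c<\infty$, let $U=\sqrt\eta\,(\theta-\hat\theta)$. It is independent of $Z$, and $|U|\le c+o_P(1)$ by Theorem 2. Every subsequence therefore has a further subsequence along which $(U,Z)$ converges in distribution to an independent pair $(U_\infty,Z_\infty)$, with $|U_\infty|\le c$ and $Z_\infty\sim N(0,1)$.

Along it, by continuity of $T_c$, the error of the stated estimator multiplied by $\sqrt\eta$ converges in distribution to

$$
T_c(U_\infty+Z_\infty)-U_\infty .
$$

Conditionally on $U_\infty$, this has second moment at most $\rho(c)$. The truncated loss is bounded and continuous, so the estimator has $\mathcal R\le\rho(c)$. ∎
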